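# How Many Filters Does Diffusion Earth Mover's Distance Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Earth Mover's Distance (EMD) passes distributions through a bank of filters, each a function of the Laplacian, and compares the outputs in $L^1$. We ask how few filters suffice when arbitrary real filters are allowed. We work on a closed Riemannian manifold with densities spanned by the first $n$ Laplace eigenfunctions, where Diffusion EMD uses on the order of $\log n$ filters. For a snowflaked geodesic cost, we prove that the least distortion of $s$ filters has order $\sqrt{(\log n)/s}$ for $4\le s\le O(\log n)$. The filter count of Diffusion EMD is therefore optimal in this case. For the geodesic cost itself, the count can be reduced exponentially: $O(\log\log n)$ filters give the same $O(\log n)$ distortion, and any fixed number $s$ of filters gives $O((\log n)^{1+2/(s+1)})$. On the three-sphere we prove that the first bound is optimal up to a constant and the second up to powers of $\log\log n$.

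## 1. Introduction

Comparing many distributions by optimal transport becomes much cheaper once each is mapped to a vector and transport is replaced by an $L^1$ distance. The Diffusion EMD of Tong et al. (2021) builds such a map from a diffusion operator alone. It diffuses a distribution for dyadically spaced times and stores weighted differences of consecutive outputs. On a closed manifold, its continuum version is equivalent to the EMD whose cost is the geodesic distance raised to a power $2\alpha<1$ (Leeb & Coifman, 2016).

Each scale adds one function to the embedding, so it is natural to ask how many are needed. Tong et al. study this by ablation, and later work drops coarse scales in order to truncate the cost (Tong et al., 2022). Dropping scales is only one option, however. Any function of the Laplacian can serve as a filter, and one filter can carry information about many scales.

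We determine how much this freedom can gain. Suppose the densities occupy $K$ octaves of frequency. Merging neighboring scales into $s$ groups gives distortion $O(K/s)$ for the snowflaked cost and $O(K^2/s)$ for the geodesic cost. We construct better banks, whose frequency response in $\mathbb R^s$ turns slowly from one scale to the next, and we prove lower bounds that place no regularity assumption on the filters.

We contribute: 1. The optimal snowflake distortion for $s=1$ and for $4\le s\le K$, on every closed manifold. 2. A bank of $O(\log K)$ filters with distortion $O(K)$ for the geodesic cost, on every closed manifold, and a proof that this many are needed on $S^3$. 3. The optimal exponent of $K$ on $S^3$, for both costs and every fixed $s$.

All results concern the continuum operator and worst-case distortion. We make no claims about sampled graphs or running time.

## 2. Preliminaries

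**Notation.** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, with geodesic distance $d_{\mathcal M}$. Integrals use the normalized volume. Put $A=\sqrt\Delta$, where $\Delta\ge0$ is the Laplacian, and scale the metric so that the nonzero eigenvalues of $A$ are at least $1$. Fix $0<\alpha\le1/2$ and put $\beta=2\alpha$.

Constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\mathcal M$ and $\alpha$, unless a subscript indicates otherwise. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell^1$ norm. For vector-valued $F$ we write $\|F\|_1=\int|F|$.

**Optimal Transport.** For a signed measure $\sigma$ of total mass zero, let
$$W(\sigma)=\sup\Big\{\int\phi\,d\sigma:\ |\phi(x)-\phi(y)|\le d_{\mathcal M}(x,y)^{\beta}\Big\}.$$
By Kantorovich–Rubinstein duality, $W(\mu-\nu)$ is the EMD with cost $d_{\mathcal M}^{2\alpha}$.

**Diffusion Geometry.** Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(\lambda)=\varphi(\lambda)-\varphi(2\lambda)$ and $\Psi_k=\psi(2^{-k}A)$ for $k\ge0$. We use three known facts.

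**(F1)** For an even Schwartz function $q$ and $0<t\le1$, the kernel of $q(tA)$ satisfies
$$|q(tA)(x,y)|+t|\nabla_xq(tA)(x,y)|\le C_q\,t^{-d}\big(1+d_{\mathcal M}(x,y)/t\big)^{-d-2}.$$
If $q$ is supported in $[-4,4]$, then $C_q\lesssim\|q\|_{C^J}$ for some $J=J(\mathcal M)$. This is Theorem 2.2 of Dekel et al. (2017), applied with the heat kernel bounds of Li & Yau (1986).

**(F2)** The Poisson operators $P_t=e^{-tA}$ form a symmetric Markov semigroup. For $0<t\le1$,
$$P_t(x,y)\gtrsim t^{-d}\big(1+d_{\mathcal M}(x,y)/t\big)^{-d-1}.$$
This follows by subordination from the Gaussian lower bound on the heat kernel.

**(F3)** Let $Sf=(\sum_k|\Psi_kf|^2)^{1/2}$. For smooth $f$ of mean zero,
$$\big\|\sup_t|P_tf|\big\|_1+\|\nabla A^{-1}f\|_1\lesssim\|Sf\|_1.$$
Indeed, the first and last quantities are equivalent to the Hardy $H^1$ norm (Dekel et al., 2017, Theorems 3.12 and 5.1 and Section 6), and pseudodifferential operators of order zero map $H^1$ to $L^1$ (Taylor, 2009).

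## 3. EMD through Banks of Spectral Filters

Earlier multiscale embeddings of EMD use shifted grids (Indyk & Thaper, 2003) or wavelets (Shirdhonkar & Jacobs, 2008), which require coordinates. Diffusion EMD needs only the Laplacian. With $K'$ scales, its continuum version is
$$\|e^{-\Delta}\sigma\|_1+\sum_{k=0}^{K'-1}2^{-k\alpha}\big\|(e^{-2^{-k-1}\Delta}-e^{-2^{-k}\Delta})\sigma\big\|_1.\tag{1}$$

We study the whole class to which Eq. 1 belongs. A *bank of $s$ filters* is an arbitrary function $m=(m_1,\dots,m_s):(0,\infty)\to\mathbb R^s$. It measures $\sigma$ by
$$N_m(\sigma)=\sum_{j=1}^s\|m_j(A)\sigma\|_1.$$
On $S^3$, Schur's lemma shows that this class contains every linear rotation-equivariant map into $s$ scalar channels. Appendix B discusses embeddings outside the class.

## 4. Distortion and the Number of Filters

### 4.1. Formulation

For an integer $K\ge2$, let $\mathcal V_K$ be the real span of the eigenfunctions of $A$ with eigenvalues in $[1,2^K]$. By Weyl's law, $n=\dim\mathcal V_K$ satisfies $\log n\simeq K$ for large $K$. Every $\sigma\in\mathcal V_K$ is a multiple of the difference of two band-limited probability densities $1\pm c\sigma$.

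**Definition 1.** The distortion of a bank $m$ is $\sup(N_m/W)\cdot\sup(W/N_m)$, with both suprema over $\mathcal V_K\setminus\{0\}$. We write $\mathcal D_\alpha(s,K)$ for its infimum over all banks of $s$ filters.

Substitute $\sigma=A^\beta f$ and call $v(\lambda)=\lambda^\beta m(\lambda)$ the *symbol* of the bank. We set
$$\|f\|_W=W(A^\beta f),\qquad \|f\|_v=\sum_j\|v_j(A)f\|_1,\qquad B(f)=\sum_{k=0}^K\|\Psi_kf\|_1.$$
The next lemma is standard, and Appendix A.1 recalls its proof.

**Lemma 1.** *For $f\in\mathcal V_K$,*
$$\max_k\|\Psi_kf\|_1\lesssim\|f\|_W\lesssim B(f).$$
*If $\alpha<1/2$, then $\|f\|_W\simeq B(f)$. If the spectrum of $f$ lies in $[\lambda,16\lambda]$, then $\|f\|_W\simeq\|f\|_1\simeq\lambda^{-\beta}\|A^\beta f\|_1$.*

The same proof shows that Eq. 1 with $K'=2K$ has distortion $O(1)$ for $\alpha<1/2$ and $O(K)$ for $\alpha=1/2$.

### 4.2. Main Theorems

**Theorem 1.** *Let $0<\alpha<1/2$. On every closed connected manifold, $\mathcal D_\alpha(s,K)\gtrsim\sqrt{K/s}$ for all $s$, and*
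$$\mathcal D_\alpha(s,K)\simeq\sqrt{K/s}\qquad\text{for }4\le s\le K.$$
*Moreover, $\mathcal D_\alpha(1,K)\simeq K$, $\ \mathcal D_\alpha(2,K)\lesssim K^{2/3}$ and $\mathcal D_\alpha(3,K)\lesssim\sqrt{K\log K}$.*

**Theorem 2.** *On every closed connected manifold and for every $s\ge1$,*
$$\mathcal D_{1/2}(s,K)\lesssim_s K^{1+2/(s+1)}.$$
*There is an absolute constant $C$ such that $\mathcal D_{1/2}(s,K)\lesssim K$ whenever $s\ge C\log K$.*

**Theorem 3.** *Let $\mathcal M=S^3$. Put $\Lambda=1$ if $\alpha<1/2$, and $\Lambda=K$ if $\alpha=1/2$. For every $s\ge1$,*
$$\mathcal D_\alpha(s,K)\gtrsim_s\Lambda\Big(\frac K{\log^2K}\Big)^{2/(s+1)}\qquad\text{and}\qquad\mathcal D_\alpha(s,K)\gtrsim\Lambda\Big(\frac K{\log K}\Big)^{1/(s+1)}.$$
*The constant in the second bound does not depend on $s$.*

**Corollary 3.1.** *For $\alpha<1/2$, on every closed connected manifold, $\Theta(\log n)$ filters are necessary and sufficient for bounded distortion. For $\alpha=1/2$ on $S^3$, the least distortion of any bank has order $\log n$, and $\Theta(\log\log n)$ filters are necessary and sufficient to attain that order.*

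Table 1 lists the resulting exponents.

*Table 1. The limit of $\log\mathcal D_\alpha(s,K)/\log K$ on $S^3$.*

| Filters | $1$ | $2$ | $3$ | fixed $s\ge4$ |
|---|---|---|---|---|
| Snowflaked cost | $1$ | $2/3$ | $1/2$ | $1/2$ |
| Geodesic cost | $2$ | $5/3$ | $3/2$ | $1+2/(s+1)$ |

**Remark.** The lower bounds also cover guarantees with an additive error. Suppose that $W-\epsilon\le N_m\le DW+\epsilon$ on all differences of probability measures, with $D\ge1$. Lemma 1 gives $\|\sigma\|_1\lesssim2^{K\beta}W(\sigma)$ on $\mathcal V_K$. For small $\epsilon$, the bank therefore has distortion $O(D)$ on $\mathcal V_K$ for some $K\simeq\log(1/\epsilon)$.

### 4.3. Lower Bounds on Every Manifold

*Proof of the lower bounds in Theorem 1.* We may assume that $K$ is large. Normalize a bank of distortion $D$ so that
$$\|f\|_v\le\|f\|_W\le D\|f\|_v\qquad(f\in\mathcal V_K).\tag{2}$$

Let $\Psi_k^x=\Psi_k(x,\cdot)$. By (F1), $\|\Psi_k^x\|_1\lesssim1$, and $\|g\|_2\lesssim2^{kd/2}\|g\|_1$ for $g\in\mathcal V_{k+1}$. Weyl's law gives $\int\|\Psi_k^x\|_2^2\,dx\gtrsim2^{kd}$ for $k\ge k_0(\mathcal M)\ge1$. For these $k$ it follows that
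$$\int\|\Psi_k^x\|_1\,dx\gtrsim2^{-kd/2}\int\|\Psi_k^x\|_2\,dx\gtrsim1.\tag{3}$$

Let $\xi$ be a standard Gaussian vector in $\mathcal V_K$. Put $f=\sum_k2^{-kd/2}\Psi_k\xi$, summing over the multiples of $4$ in $[k_0,K-2]$. The operator $\Psi_{k-1}+\Psi_k+\Psi_{k+1}$ extracts the $k$th summand. Hence Lemma 1 and Eq. 3 give $\mathbb E\|f\|_W\gtrsim K$.

The variance of $v_j(A)f(x)$ is $\sum_kb_{jk}(x)^2$, where $b_{jk}(x)=2^{-kd/2}\|v_j(A)\Psi_k^x\|_2$. For each $k$ and $x$,
$$\sum_jb_{jk}(x)\lesssim\|\Psi_k^x\|_v\le\|\Psi_k^x\|_W\lesssim1.$$
By Cauchy–Schwarz, $\mathbb E\|f\|_v\le\int(s\sum_{j,k}b_{jk}^2)^{1/2}\lesssim\sqrt{sK}$. Thus $D\gtrsim\sqrt{K/s}$.

If $s=1$, then $v(A)$ is invertible on $\mathcal V_K$. Take $f=v(A)^{-1}\sum_{k<K}\Psi_k^x$. The sum telescopes, so $\|f\|_v\lesssim1$. For $k\le K-2$,
$$\|\Psi_k^x\|_1=\|\Psi_kf\|_v\lesssim\|\Psi_kf\|_1.$$
Summing over $k$ and averaging over $x$ gives $D\gtrsim K$. ∎

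### 4.4. Slowly Turning Filters

For the upper bounds, we encode scale as a direction. Let $r\ge2$ and $0<\gamma\le1/16$. A *$\gamma$-curve* is a smooth map $w:\mathbb R\to\mathbb R^r$ with $1/2\le|w|\le2$ and $|w^{(i)}|\le\gamma$ for $1\le i\le J$.

Let $\theta(y,y')$ be the sine of the angle between two vectors, with $\theta(0,y')=0$. It is a metric on lines. For $f\in\mathcal V_K$, define
$$F=w(\log_2A)f,\qquad F_k=P_{2^{-k}}F,\qquad\theta_k=\theta(F_k,w(k)),$$
$$E_k=P_{2^{-k-1}}|F_{k+1}|-|F_k|,\qquad g_k=|\Psi_kf|+|\Psi_kF|.$$
Since $F_k=P_{2^{-k-1}}F_{k+1}$, we have $E_k\ge0$. Telescoping gives
$$\sum_k\int E_k\le\|F\|_1.\tag{4}$$

The first lemma says that oscillation at scale $k$ contributes to Eq. 4, unless the smoothed output already points along $w(k)$. The second limits how often that exception can occur. The constants in both are independent of $r$.

**Lemma 2.** *Everywhere, $g_k\lesssim|F_k|+E_k$. Wherever $\theta_k\ge4\gamma$,*
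$$g_k\lesssim\theta_k^{-1}\big(\sqrt{|F_k|E_k}+E_k\big).$$

**Lemma 3.** *Let $0<\rho\le1/4$, and let an interval $I$ of nonnegative integers be split into $T$ subintervals. Suppose that, within each subinterval, every line is at $\theta$-distance at most $2\rho$ from $w(k)$ for at most $M$ indices $k$. Then*
$$\Gamma(\rho):=\sum_{k\in I}\int_{\{\theta_k\le\rho\}}|F_k|\lesssim M(T+\rho^{-2})\|F\|_1.$$

A curve that repeatedly sweeps a $\rho$-net of directions in $\mathbb R^s$ has $T\approx K\rho^{s-1}$. Balancing this against $\rho^{-2}$ produces the factor $K^{2/(s+1)}$. In dimension $O(\log K)$, there are enough well-separated directions for a single sweep. Appendix A.2 proves the lemmas and the upper bounds.

### 4.5. The Obstruction on the Sphere

For Theorem 3, we combine the responses at different scales so that they nearly cancel.

**Definition 2.** A *route* on $\{1,\dots,L\}$ is a Markov chain with a deterministic initial state $k_*$ and transition probabilities $c_{kj}$ supported on $j>k$. Each row sums to $1$ or $0$, and the chain stops at a zero row. Let $Z$ be the set of visited states, $\mu_k=\mathbb P(k\in Z)$, and $\kappa=1-\log2$. Given $y_1,\dots,y_L\in\mathbb R^s$, the *gain* and *cost* of the route are
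$$G=\kappa\,\mathbb E|Z|-H(Z),\qquad R=|y_{k_*}|_1+\sum_k\mu_k\Big|y_k-\sum_jc_{kj}y_j\Big|_1,$$
where $H$ is Shannon entropy in nats.

**Lemma 4.** *Let $L\ge2$. In each of the following cases there is a route with $G\ge\kappa$ and the stated ratio.*

1. *If $y_k=(1,u_k)$ with $u_k\in[-1,1]^{s-1}$, then $G/R\gtrsim_s(L/\log L)^{2/(s+1)}$.*
2. *If $|y_k|_1=1$ for all $k$, then $G/R\gtrsim L^{1/(s+1)}$.*

We take the $y_k$ to be rescaled values of the symbol at $L\simeq K/\log K$ separated frequencies. A route defines a mixture of Riesz products, which yields a function $f$ with
$$\|f\|_v\lesssim R,\qquad\|f\|_W\gtrsim\Lambda G.\tag{5}$$
Appendix A.3 proves Lemma 4, and Appendices A.4 and A.5 prove Eq. 5.

## 5. Conclusion

Among spectral filter banks, Diffusion EMD uses the optimal order of filters for a snowflaked cost. For the geodesic cost, exponentially fewer filters give the same order of guarantee. Three questions remain open. Powers of $\log K$ separate the fixed-$s$ bounds for the geodesic cost, and for the snowflaked cost when $s=2,3$. Theorem 3 is proved only on $S^3$. Finally, we have not analyzed the new filters on finite samples.

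# Supplemental Material

Appendix A contains the remaining proofs. Appendix B compares the results with earlier work and identifies the ideas we borrow.

## A. Proofs

### A.1. Proof of Lemma 1

Let $\tilde\psi$ be smooth and even, equal to $1$ on the support of $\psi$, and supported in $1/4\le|\lambda|\le4$. Put $\sigma=A^\beta f$. Applying (F1) to $|\lambda|^{\pm\beta}\tilde\psi$ gives $\|\Psi_kf\|_1\simeq2^{-k\beta}\|\Psi_k\sigma\|_1$.

The operator $\tilde\psi(2^{-k}A)$ annihilates constants. By (F1), it maps each test function in the definition of $W$ to a function bounded by $O(2^{-k\beta})$. Since $\sum_{k=0}^K\Psi_k$ is the identity on $\mathcal V_K$, we obtain $W(\sigma)\lesssim B(f)$.

Conversely, by (F1), the increment of $2^{-k\beta}\Psi_k(\operatorname{sign}\Psi_k\sigma)$ between points at distance $t$ is $O(2^{-k\beta}\min(1,2^kt))$. Each such bound is $O(t^\beta)$, and so is their sum when $\beta<1$. Testing $\sigma$ against these functions proves the lower bounds. The last assertion follows because only boundedly many $\Psi_kf$ are then nonzero. ∎

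The same testing argument applies to the filters of Eq. 1. Also, $\psi(2^{-k}\lambda)$ divided by a heat difference at time comparable to $4^{-k}$ is a rescaled smooth bump. By (F1), Eq. 1 with $K'=2K$ therefore dominates $B(f)$ up to a constant. This gives the bounds stated after Lemma 1.

### A.2. Proofs for Section 4.4

*Proof of Lemma 2.* Let $e$ be a unit vector with $\tau=|e\cdot w(k)|\ge2\gamma$. On $[k-1,k+1]$ we have $|e\cdot w|\ge\tau/2$, and the first $J$ derivatives of $e\cdot w$ are at most $\tau/2$ in absolute value. Hence
$$q(\lambda)=\frac{\tau\,\psi(\lambda)\exp(|\lambda|/2)}{e\cdot w(k+\log_2|\lambda|)}$$
has bounded $C^J$ norm, and $\tau\Psi_kf=q(2^{-k}A)(e\cdot F_{k+1})$. Multiplying $q$ by $e'\cdot w(k+\log_2|\lambda|)$ gives the same representation of $\tau e'\cdot\Psi_kF$, for any unit vector $e'$. By (F1) and (F2),
$$\tau g_k\lesssim P_{2^{-k-1}}|e\cdot F_{k+1}|.\tag{6}$$
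Taking $e$ parallel to $w(k)$ proves the first claim.

Now fix $x$ with $\theta_k(x)\ge4\gamma$, and put $u=F_k(x)/|F_k(x)|$. Choose a unit vector $e\perp u$ with $\tau=\theta_k(x)|w(k)|\ge2\gamma$. For all $y$,
$$|e\cdot y|^2\le|y|^2-(u\cdot y)^2\le2|y|(|y|-u\cdot y).$$
By Cauchy–Schwarz, the right side of Eq. 6 at $x$ is at most $\sqrt{2(|F_k|+E_k)E_k}$. ∎

*Proof of Lemma 3.* Put $\chi_k(y)=|y|\,\varphi(\theta(y,w(k))^2/\rho^2)$. On the unit sphere, $\theta^2$ has gradient $O(\theta)$ and Hessian $O(1)$. The Hessian of $\chi_k$ there consequently has norm $O(\rho^{-2})$ and vanishes unless $\theta\le2\rho$. By homogeneity, it annihilates the radial direction.

Let $[a,b]$ be one of the subintervals. For a sufficiently large $\Theta=O(M\rho^{-2})$, the functions
$$\Phi_k(y)=\Theta|y|-\sum_{j=k}^b\chi_j(y),\qquad a\le k\le b+1,$$
have nonnegative Hessian away from zero. By continuity they are convex. Jensen's inequality gives
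$$\int\Phi_{k+1}(F_{k+1})\ge\int\Phi_{k+1}(F_k)=\int\Phi_k(F_k)+\int\chi_k(F_k).$$
Since $\sum_{j=a}^b\chi_j(y)\le M|y|$, summation yields
$$\sum_{k=a}^b\int\chi_k(F_k)\le\Theta\big(\|F_{b+1}\|_1-\|F_a\|_1\big)+M\|F\|_1.$$
Sum over the subintervals. The first terms telescope to at most $\Theta\|F\|_1$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* For $s=1$, take $v=1$. Then $\|f\|_1\le B(f)\lesssim K\|f\|_1$, and Lemma 1 gives both claims.

For $s\ge2$ we use symbols $w(\log_2\lambda)$. Apply (F1) to $\tilde\psi(\lambda)\,e\cdot w(k+\log_2|\lambda|)$ for every unit vector $e$. This bounds the corresponding vector-valued kernel, so that, independently of $r$,
$$\|F\|_1\le\sum_k\|\Psi_kF\|_1\lesssim B(f).\tag{7}$$
For the reverse estimates we normalize $\|F\|_1=1$. Fix a smooth $\omega\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\omega(t-i)=1$.

**A sweeping curve.** Let $I$ consist of $L$ consecutive scales, and put $p=s-1$. Let $(z_i)_{i\in\mathbb Z}$ traverse the grid $\{1,\dots,N\}^p/(N\sqrt p)$ back and forth along a Hamiltonian path, with each pass occupying $N^p$ indices. Then
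$$w(t)=\Big(1,\ \sum_i\omega(t-i)z_i\Big)$$
has its first $J$ derivatives bounded by $\gamma=C_0/N$, where $C_0\ge1$ is a constant. Choose $N\simeq L^{1/(p+2)}$ large enough that $\gamma\le1/16$.

We have $\theta((1,z),(1,z'))\ge|z-z'|/2$ for $|z|,|z'|\le1$. Splitting $I$ into passes, Lemma 3 applies for $4\gamma\le\rho\le1/4$ with $M\lesssim_s(\rho N)^p$ and $T\lesssim_sN^2$. It gives
$$\Gamma(\rho)\lesssim_sL\rho^p\qquad(\rho\ge4\gamma),\tag{8}$$
the case $\rho>1/4$ being trivial. In particular, $\Gamma(4\gamma)\lesssim_sN^2$.

**The snowflaked cost.** Apply Lemma 2, splitting at $\theta_k=4\gamma$. By Eqs. 4 and 8 and Cauchy–Schwarz,
$$\sum_{k\in I}\|g_k\|_1\lesssim_sN^2+\Big(\sum_{k\in I}\int_{\{\theta_k>4\gamma\}}\frac{|F_k|}{\theta_k^2}\Big)^{1/2}\lesssim_sN^2+\Big(L\sum_\rho\rho^{p-2}\Big)^{1/2},$$
where $\rho$ runs over the powers of two in $[4\gamma,1]$. For $s=2,3,4$, the right side is respectively $O(L^{2/3})$, $O(\sqrt{L\log(2L)})$ and $O(\sqrt L)$. Taking $I=\{0,\dots,K\}$ and using Eq. 7 and Lemma 1 settles these three cases.

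For $4\le s\le K$, split the scales into $\lfloor s/4\rfloor$ intervals $I$ of length $O(K/s)$. Put $f_I=\sum_{k\in I}\Psi_kf$. Then $\sum_IB(f_I)\simeq B(f)$, and each $B(f_I)$ involves at most $|I|+2$ consecutive scales. Applying a four-filter bank to each $f_I$ gives distortion $O(\sqrt{K/s})$.

**The geodesic cost.** Take any $\gamma$-curve, $I=\{0,\dots,K\}$, and $4\gamma\le\rho\le1/4$. Put
$$g=\Big(\sum_kg_k^2\Big)^{1/2},\qquad E=\sum_kE_k,\qquad F^*=\sup_k|F_k|.$$
Lemma 2 gives
$$g\lesssim\sum_{k\in I}|F_k|\mathbf 1_{\{\theta_k\le\rho\}}+\rho^{-1}E+\rho^{-1}\sqrt{F^*E}.$$
Apply (F3) to $\xi\cdot F$, with $\xi$ standard Gaussian in $\mathbb R^r$, and average. This yields $\|F^*\|_1\lesssim\|SF\|_1\le\|g\|_1$, independently of $r$. Therefore
$$\|g\|_1\lesssim\Gamma(\rho)+\rho^{-1}+\rho^{-1}\|g\|_1^{1/2},$$
and so $\|g\|_1\lesssim\Gamma(\rho)+\rho^{-2}$.

Integration by parts and (F3) give $\|f\|_W\le\|\nabla A^{-1}f\|_1\lesssim\|g\|_1$. Combining this with Eq. 7 and Lemma 1,
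$$K^{-1}\lesssim\|f\|_W\lesssim\Gamma(\rho)+\rho^{-2}\qquad\text{when }\|F\|_1=1.\tag{9}$$
For the sweeping curve with $\rho=4\gamma$, this is distortion $O_s(K^{1+2/(s+1)})$.

**Logarithmically many filters.** Random sign vectors provide unit vectors $e_0,\dots,e_{K+1}\in\mathbb R^r$, with $r=O(\log K)$ and $|e_i\cdot e_j|\le1/100$ for $i\ne j$. Extend them periodically and put $w(t)=\sum_i\omega(t/N-i)e_i$. For a large constant $N$, this is a $\frac1{16}$-curve.

If $k,k'\in[0,K]$ and $|k-k'|\ge2N$, the lines through $w(k)$ and $w(k')$ make an angle greater than $60^\circ$. Thus Lemma 3 applies with $\rho=1/4$, $T=1$ and $M\le2N$. Eq. 9 gives distortion $O(K)$ for the norm $\|F\|_1$.

Finally, there is a linear map $U:\mathbb R^r\to\mathbb R^{O(r)}$ with $|Uy|_1\simeq|y|$ and absolute constants (Figiel et al., 1977). The required symbol is $Uw(\log_2\lambda)$. ∎

### A.3. Proof of Lemma 4

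A one-state route has $G=\kappa$. It suffices whenever the claimed ratio is bounded.

For part 2, put $\ell=\lfloor L^{1/(s+1)}/3\rfloor$, which we may assume is positive. The unit ball of $\ell_1^s$ is covered by $(3\ell)^s$ balls of radius $1/\ell$. One of them contains $\ell$ of the vectors. Visiting these in order gives $G=\kappa\ell$ and $R\le4$.

For part 1 with $s=1$, visit every state. From now on let $s\ge2$, and let all constants depend on $s$.

**Backward optimization.** Fix $0<\varepsilon\le\kappa/8$ and put $\tau=8\varepsilon/\kappa$. Set $b_L=-8\varepsilon$. For $k<L$, define
$$b_k=-8\varepsilon+\min_c\Big\{\Big|u_k-\sum_jc_ju_j\Big|_1+\sum_jc_jb_j+\tau H(c)\Big\},$$
$$\phi_k(z)=\min_c\Big\{\Big|z-\sum_jc_ju_j\Big|_1+\sum_jc_jb_j\Big\},$$
where $c$ ranges over probability vectors on $\{k+1,\dots,L\}$.

The minimizers in the first line define a route from each state $k$, stopping at $L$. By the chain rule for entropy, this route satisfies $R-\tau G\le b_k+2s$. If some $b_k\le-2s$, it has $G\ge R/\tau\ge1$. We will show that otherwise
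$$L\lesssim\varepsilon^{-(s+1)/2}\log(1/\varepsilon).\tag{10}$$
Taking $\varepsilon$ to be a large constant times $((\log L)/L)^{2/(s+1)}$ then proves the lemma for large $L$.

Assume, then, that all $b_k>-2s$. The functions $\phi_k$ are convex and nondecreasing in $k$. They satisfy
$$-2s\le\phi_k(z)\le|z-u_L|_1,\qquad\phi_k(u_j)\le b_j\quad(j>k).$$
Fixing $\sum_jc_ju_j$ leaves a linear program with $s$ equality constraints. Hence $\phi_k(z)$ has a minimizer with at most $s$ nonzero entries, and
$$e_k:=b_k-\phi_k(u_k)\le\tau\log s.\tag{11}$$

**Caps.** Put $\Phi_k(z)=\phi_k(z)+|z|^2$. Let $\Omega_k$ be the set of affine functions $h\le\Phi_k$. These are convex subsets of an $s$-dimensional space, and they increase with $k$. Define
$$\mathcal C_k=\{h\in\Omega_k:\ h(u_k)\ge\Phi_k(u_k)-\varepsilon\}.$$
By the bounds on $\phi_k$, all these caps lie in one set of bounded diameter, even if $\varepsilon$ is replaced by $1$.

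Choose an affine $h_k$ with $h_k(u_k)=\Phi_k(u_k)$ and $\Phi_k(z)\ge h_k(z)+|z-u_k|^2$. The cap contains $h_k(z)+x\cdot(z-u_k)-t$ whenever $|x|^2/4\le t\le\varepsilon$. Thus $\operatorname{vol}\mathcal C_k\gtrsim\varepsilon^{(s+1)/2}$.

Let $\mathcal C_k'$ be $\mathcal C_k$ shrunk by a factor of two about its centroid. Eq. 10 follows by integration once we show that each $h$ belongs to $O(\log(1/\varepsilon))$ of the sets $\mathcal C_k'$.

**Sorting the caps through one point.** Fix $h$, and consider only the indices $k$ with $h\in\mathcal C_k'$. The symmetric convex sets
$$M_k=(\Omega_k-h)\cap(h-\Omega_k)$$
increase with $k$. Every $g\in M_k$ has $|g(u_k)|\le\varepsilon$, so $h+M_k$ lies in the cap of depth $2\varepsilon$.

If $x$ is the centroid of $\mathcal C_k$, Minkowski's inclusion gives $x-\mathcal C_k\subset s(\mathcal C_k-x)$. Convexity gives $\mathcal C_k-x\subset2(\mathcal C_k-h)$. Hence
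$$\mathcal C_k-\mathcal C_k\subset2(s+1)M_k,\qquad\varepsilon^{(s+1)/2}\lesssim\operatorname{vol}M_k\lesssim1.$$

Split the indices into $O(\log(1/\varepsilon))$ groups in which these volumes differ by at most a factor of two. Let $M$ be the smallest set in a group. Then every $M_k$ in the group lies in $2^{s+2}M$. Indeed, if $g\in M_k$ has norm $t$ with respect to $M$, the sets $\frac12M+\frac itg$, for integers $|i|\le t/2$, lie in $M_k$ and have disjoint interiors.

Fix $\eta\in(0,1/2)$ with $H(\eta,1-\eta)+\eta\log s\le\kappa/2$. The functionals $g\mapsto g(u_k)$ are bounded by $\varepsilon$ on $M$. Covering a ball of the dual norm splits each group into $O(1)$ classes such that, for $k<j$ in one class,
$$|g(u_j)-g(u_k)|\le\eta\varepsilon\qquad(g\in\mathcal C_k-\mathcal C_k).\tag{12}$$

**Each class is bounded.** Let $k<j$ be in one class, and define $z$ by $u_k=(1-\eta)u_j+\eta z$. For $h'\in\Omega_k$, put $t=(h_k-h')(u_k)\ge0$. Then
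$$(h'-h_k)/\max(1,t/\varepsilon)\in\mathcal C_k-h_k.$$
By Eq. 12, at both $u_j$ and $z$ we have $h'-h_k\le-t+\max(\varepsilon,t)\le\varepsilon$. Taking the supremum over $h'$ shows that $\Phi_k\le h_k+\varepsilon$ at these two points. Averaging, and using the convexity of $|\cdot|^2$, gives
$$(1-\eta)\phi_k(u_j)+\eta\phi_k(z)\le\phi_k(u_k)+\varepsilon.\tag{13}$$

Since $h\in\Omega_k\cap\mathcal C_j$, we also have $\phi_j(u_j)\le\phi_k(u_j)+\varepsilon$. Consequently
$$e_j\ge-\varepsilon,\qquad b_j\le\phi_k(u_j)+e_j+\varepsilon.\tag{14}$$

In the definition of $b_k$, put weight $1-\eta$ on $j$ and weight $\eta$ on a minimizer for $\phi_k(z)$ with at most $s$ nonzero entries. This mixture has entropy at most $\kappa/2$. By Eqs. 13 and 14,
$$b_k\le-4\varepsilon+(1-\eta)b_j+\eta\phi_k(z)\le\phi_k(u_k)+e_j-2\varepsilon.$$
Thus $e_k\le e_j-2\varepsilon$. By Eqs. 11 and 14, every member $j$ of a class except the first has $e_j\in[-\varepsilon,\tau\log s]$. Each class therefore has $O(1)$ members, which proves Eq. 10. ∎

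### A.4. From Routes to Riesz Products

Given a route, define on the torus $\mathbb T^L$, with normalized measure,
$$a_k(t)=\mathbb E\Big[\mathbf 1_{\{k\in Z\}}\prod_{j\in Z,\ j<k}(1+\cos t_j)\Big].$$
This function is nonnegative, has mean $\mu_k$, and depends only on $\cos t_1,\dots,\cos t_{k-1}$.

**Lemma 5.** *We have*
$$\sum_ky_ka_k\cos t_k=-y_{k_*}+\sum_ka_k(1+\cos t_k)\Big(y_k-\sum_jc_{kj}y_j\Big).\tag{15}$$
*If $G\ge0$, then for all real $\lambda_1,\dots,\lambda_L$,*
$$\Big\|\sum_k\lambda_ka_k\sin t_k\Big\|_1\ge\frac2\pi\,G\,\min_k|\lambda_k|.\tag{16}$$

*Proof.* The Markov property gives $a_k=\mathbf 1_{\{k=k_*\}}+\sum_{j<k}c_{jk}a_j(1+\cos t_j)$. This implies Eq. 15.

The reflections $t_k\mapsto-t_k$ preserve all the $a_j$. By the contraction principle for random signs, it suffices to prove Eq. 16 with every $\lambda_k=1$. Put
$$\zeta=X+iY=1+\sum_ka_ke^{it_k}.$$
The real part of the $k$th partial sum is $\mathbb E\prod_{j\in Z,\,j\le k}(1+\cos t_j)\ge0$. The function $z\log z$ is holomorphic in the right half-plane and continuous on its closure. Applying the mean value property in $t_L,\dots,t_1$ gives $\int\zeta\log\zeta=0$. Taking real parts,
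$$\int X\log X\le\int X\log|\zeta|=\int Y\arg\zeta\le\frac\pi2\|Y\|_1.$$

Write $X=\sum_Zp_Z\Pi_Z$, where $p_Z$ is the probability of $Z$ and $\Pi_Z=\prod_{k\in Z}(1+\cos t_k)$. The mean of $(1+\cos t)\log(1+\cos t)$ is $\kappa$. Hence
$$\int X\log X\ge\sum_Z\int p_Z\Pi_Z\log(p_Z\Pi_Z)=G.\qquad∎$$

### A.5. Proof of Theorem 3

On $S^3$, the nonzero eigenvalues of $A$ are $\sqrt{\nu^2-1}$ for integers $\nu\ge2$. We write $b[\nu]$ for the value of a filter $b$ there. For functions of the distance $\vartheta$ to a pole, the volume is $\frac2\pi\sin^2\vartheta\,d\vartheta$ and the eigenfunctions are $\sin\nu\vartheta/\sin\vartheta$. If $b(A)$ has kernel $g(d_{\mathcal M}(x,y))$, then
$$\nu\,b[\nu]=\frac2\pi\int_0^\pi g(\vartheta)\sin\nu\vartheta\,\sin\vartheta\,d\vartheta.\tag{17}$$

We first show that a bank normalized by Eq. 2 is automatically regular.

**Lemma 6.** *Assume Eq. 2. For $2\le\nu\le2^{K-4}$,*
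$$D^{-1}\lesssim|v[\nu]|_1\lesssim1,\qquad|v[\nu+2]-v[\nu]|_1\lesssim1/\nu.$$
*If $\alpha=1/2$, then also $\sum_{k=1}^{K-5}|v[2^k+1]|_1\lesssim1$.*

*Proof.* The first claim follows by applying Eq. 2 and Lemma 1 to an eigenfunction.

For the second, choose $k$ with $2^k\le\sqrt{\nu^2-1}<2^{k+1}$. The multiplier of $\Psi_k+\Psi_{k+1}+\Psi_{k+2}$ equals $1$ at the indices $\nu$ and $\nu+2$. By Eq. 2, the kernel $g$ of $v(A)(\Psi_k+\Psi_{k+1}+\Psi_{k+2})$ satisfies $\int|g|_1\sin^2\vartheta\,d\vartheta\lesssim1$. Since $|\sin(\nu+2)\vartheta-\sin\nu\vartheta|\le2\sin\vartheta$, Eq. 17 gives
$$|(\nu+2)v[\nu+2]-\nu v[\nu]|_1\lesssim1.$$
Together with the first claim, this proves the second.

Now let $\alpha=1/2$. The operator $\varphi(2^{1-K}A)$ is convolution on the group $S^3$ with a kernel of bounded $L^1$ norm. Since translations are isometries,
$$W\big(\varphi(2^{1-K}A)(\delta_x-\delta_{x'})\big)\lesssim d_{\mathcal M}(x,x').$$
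Let $g$ be the kernel of $m(A)\varphi(2^{1-K}A)$, with $m(0)=0$. Applying Eq. 2 and letting $x'\to x$ gives $\int_0^\pi|g'|_1\sin^2\vartheta\,d\vartheta\lesssim1$.

The function $I_\nu(\vartheta)=\int_0^\vartheta\sin\nu t\,\sin t\,dt$ vanishes at $0$ and $\pi$. With $r=\min(\vartheta,\pi-\vartheta)$, it satisfies $|I_\nu|\lesssim\min(\nu r^3,r/\nu)$. Integrating Eq. 17 by parts yields
$$|v[\nu]|_1\le\nu|m[\nu]|_1\lesssim\int_0^\pi|g'|_1\min\Big(\nu r,\frac1{\nu r}\Big)\sin^2\vartheta\,d\vartheta.$$
The minima have a bounded sum over $\nu=2^k+1$. ∎

We now prove Theorem 3. We may assume that $K$ is large and $D\le K^2$. We may also assume $s\le K$: otherwise both claims reduce to $D\gtrsim\Lambda$, which follows from Lemma 6.

**Choosing frequencies.** Let $Q$ be a power of two in $[K^{10},2K^{10})$. By Lemma 6, there are $L\simeq K/\log K$ distinct powers $N_1<\dots<N_L$ of $Q$ in $[Q,2^{K-5}]$ with $|v[N_k+1]|_1\lesssim1/\Lambda$, provided that we allow all of them to be multiplied by a common power of two. To see this when $\alpha=1/2$, apply Markov's inequality to the sum in Lemma 6 and pigeonhole the exponents modulo $\log_2Q$. Thus the $N_k$ are powers of two with
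$$Q\le N_1,\qquad QN_k\le N_{k+1},\qquad N_L\le2^{K-5}.$$

Put $y_k=\lambda_kv[N_k+1]$, choosing the real scalars $\lambda_k$ in one of two ways.

- For the first bound, retain at least $L/s$ frequencies at which the same coordinate is largest in absolute value. Normalize that coordinate to $1$ and apply part 1 of Lemma 4.
- For the second bound, normalize $|y_k|_1=1$ and apply part 2.

In either case $\Lambda\lesssim|\lambda_k|\lesssim sD\le K^3$, and the resulting route has $R\ge1$ and $G\ge\kappa$. Since $D\ge\|f\|_W/\|f\|_v$, it remains to establish Eq. 5.

**The test function.** Put
$$\bar a_k(\vartheta)=a_k(N_1\vartheta,N_2\vartheta,\dots),\qquad f_k=\bar a_k\cos N_k\vartheta,\qquad f=\sum_k\lambda_kf_k,$$
and regard these as functions on $S^3$. The degree of $\bar a_k$ is at most $2N_k/Q$. Hence $f_k\sin\vartheta$ is a sine polynomial whose frequencies are odd and satisfy $|\nu-N_k|\le3N_k/Q$. In particular, $f\in\mathcal V_K$.

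All the $N_k$ are multiples of $4$, and a function of period $\pi/2$ has the same average on $S^3$ as on the circle. By the degree bound, $\bar a_k$ and $\bar a_k(1+\cos N_k\vartheta)$ have mean $\mu_k$, while $\bar a_k\cos^2N_k\vartheta$ has mean $\mu_k/2$. Therefore
$$\mu_k/2\le\|f_k\|_1\le\mu_k.$$

**The filter norm.** Suppose that a scalar filter satisfies $|b[\nu]|\lesssim1/Q$ and $|b[\nu+2]-b[\nu]|\lesssim1/N_k$ on the odd integers with $|\nu-N_k|\le3N_k/Q$. We claim that
$$\|b(A)f_k\|_1\lesssim1/Q.\tag{18}$$
Extend this sequence linearly to zero over order $N_k/Q$ further odd integers on each side. Carlson's inequality bounds the $L^1$ norm of the corresponding trigonometric polynomial by $O(\|b\|_{\ell^2}^{1/2}\|\nabla b\|_{\ell^2}^{1/2})=O(1/Q)$, where $\nabla b$ is the sequence of consecutive differences. Add the mirror image at negative frequencies. Convolving the resulting polynomial with $f_k\sin\vartheta$ gives $(b(A)f_k)\sin\vartheta$, so Young's inequality proves Eq. 18.

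By Lemma 6, Eq. 18 applies to each coordinate of $v-v[N_k+1]$. Together with Eq. 15, it gives
$$\|f\|_v\le\int\Big|\sum_ky_kf_k\Big|_1+O(K^5/Q)\le2R.$$

**The transport norm for $\alpha<1/2$.** The spectra of the $f_k$ are widely separated, so Lemma 1 gives
$$\|f\|_W\gtrsim\sum_k|\lambda_k|\|f_k\|_1\gtrsim\sum_k\mu_k\ge G.$$

**The transport norm for $\alpha=1/2$.** Put $\sigma=\sum_k\lambda_kN_kf_k$. Apply Eq. 18 to $b[\nu]=\sqrt{\nu^2-1}/N_k-1$. With the last part of Lemma 1, this gives $W(Af-\sigma)\lesssim K^4/Q$. Testing against Lipschitz functions of $\vartheta$ gives
$$W(\sigma)\ge\frac2\pi\int_0^\pi\Big|\int_0^\vartheta\sigma(t)\sin^2t\,dt\Big|\,d\vartheta.$$

Let $h_k=\bar a_k\sin^2\vartheta$, an even trigonometric polynomial of degree at most $4N_k/Q$. Repeated integration by parts shows that the primitive of $N_kh_k\cos N_k\vartheta$ vanishing at zero is
$$h_k\sin N_k\vartheta+N_k^{-1}h_k'\cos N_k\vartheta-N_k^{-2}h_k''\sin N_k\vartheta-\cdots.$$
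By Bernstein's inequality, the terms after the first have total $L^1$ norm $O(1/Q)$. Hence
$$\|f\|_W\ge\Big\|\sum_k\lambda_k\bar a_k\sin N_k\vartheta\Big\|_{L^1(\mathbb T)}-O(K^4/Q).\tag{19}$$

Finally, replace the phases $N_k\vartheta$ by independent variables, starting with the largest. At step $k$, with the later variables fixed, the polynomial has the form $Y(\vartheta,N_k\vartheta)$, where
$$Y(\vartheta,t)=\sum_{|j|\le1}p_j(\vartheta)e^{ijt},\qquad\deg p_j\le2N_k/Q.$$
For $|t|\le\pi$,
$$\int|Y(\vartheta,N_k\vartheta+t)|\,d\vartheta=\int|Y(\vartheta-t/N_k,N_k\vartheta)|\,d\vartheta.$$
By Bernstein's inequality, this differs from its value at $t=0$ by $O(Q^{-1}\sum_j\|p_j\|_1)=O(Q^{-1}\|Y\|_{L^1(\mathbb T^2)})$. Averaging over $t$ shows that each replacement changes the norm by a factor $1+O(1/Q)$.

The norm in Eq. 19 is therefore at least half of the norm in Eq. 16. This gives $\|f\|_W\gtrsim KG$, which completes the proof of Eq. 5 and of Theorem 3. ∎

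## B. Related Work

For unrestricted $L^1$ embeddings of EMD on a planar grid, Naor & Schechtman (2007) proved a lower bound of order $\sqrt{\log n}$. Gartland & Ostrovskii (2026) obtained the sharp order $\log n$, and Gartland et al. (2026) treated high-dimensional grids. Unrestricted embeddings achieve $O(\log n)$ for the geodesic cost and $O(1)$ for its snowflakes. Our lower bounds exceed these values because they restrict the number of spectral filters. We know of no earlier analysis of that trade-off.

The restriction to functions of the Laplacian matters. Naor & Schechtman obtain distortion $O(\log n)$ on the planar torus from two directional multipliers, which use information that a spectral filter does not have. Our bounds also count filters rather than stored coordinates, so they do not rule out savings from the subsampling proposed by Tong et al. (2021).

The closest analytic results are those of Janson (1977) and Uchiyama (1982), who determined which finite systems of smooth homogeneous multipliers characterize $H^1(\mathbb R^d)$. Even systems fail their criterion. Our filters are radial but not homogeneous, and we quantify the loss over finitely many scales. Lemma 2 uses a principle from this literature: the Euclidean norm of a vector-valued martingale grows on average unless its increments are parallel to its current value. Ayoush et al. (2021) and Stolyarov (2022) exploit the same telescoping growth of $L^1$ norms. The turning symbols and the occupation bound of Lemma 3 are our additions.

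The proof of Lemma 4 adapts the Macbeath regions used in cap covering (Ewald et al., 1970; Bárány & Larman, 1988) to a nested family of convex sets with an entropy penalty. The conjugate-function estimate in Lemma 5 is the argument behind M. Riesz's $L\log L$ theorem (Zygmund, 1959), applied one variable at a time. The passage from lacunary phases to independent ones goes back to Meyer (1968).
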